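\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oS}{\overline{S}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{The Implicit Bias of Layer Normalization: Uniform Margins and Distribution-Free Learning with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear model with layer normalization, trained with the cross-entropy loss and small weight decay. The labels follow a halfspace, and each is flipped with an input-dependent probability of at most $\nu<1/2$. When the output scale is matched to $\nu$, gradient descent from almost every initialization converges to a classifier with a nearly \textit{uniform margin} and test error at most $\nu+\delta$. This holds for every bounded input distribution with no mass on the target hyperplane. When the scale is trained, perturbed stochastic gradient descent (SGD) reaches the same error without knowing $\nu$, in time polynomial in the inverse soft margin. With a natural gradient step and a whitening penalty, the dependence on the margin becomes polylogarithmic. Hence SGD on one fixed objective learns \textit{arbitrary} halfspaces with Massart noise in polynomially many iterations. In contrast, logistic regression with any dot-product kernel, with or without batch normalization, can have error close to $1/2$ at any positive noise level.
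\end{abstract}

\section{Introduction}
Layer normalization (LN) \citep{ba} and its uncentered variant RMSNorm \citep{zhang} rescale the hidden representation of each example. Such a layer usually precedes the output of a transformer, yet little is known about the classifier that gradient descent selects in its presence. Without normalization, the answer for linear models on separable data is the maximum margin classifier \citep{soudry}. For batch normalization (BN), \citet{cao} found a different answer: if some linear predictor has the same margin on all training points, gradient descent converges to such a predictor. They gave two distributions on which a patch-wise uniform margin generalizes better than the maximum margin, noted that the comparison can also go the other way, and proposed LN as a case for future study.

This leaves two questions. What is the implicit bias of LN? And is there a learning task in which a uniform margin gives a guarantee for \textit{every} input distribution that the unnormalized model lacks? We show that learning with label noise is such a task. In the Massart model, the label given by a halfspace is flipped with an unknown probability $\nu(x)\le\nu<1/2$. Convex potentials such as the logistic loss fail here even when $\nu(x)$ is constant \citep{long}. Whether any efficient algorithm exists was open for many years, until \citet{dgt} obtained error $\nu+\delta$. There is strong evidence that no efficient algorithm can improve on this error in general \citep{nasser}. The known learners in this line of work were designed for the noise model, and they use a sequence of reweighted or conditioned convex problems.

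In this paper we keep the cross-entropy loss and insert one normalization layer:
\begin{align*}
f(W,a,x)=\frac{\la a,Wx\ra}{\sqrt{1+\|Wx\|_2^2}},\qquad W\in\RR^{m\times d},\quad a\in\RR^m.
\end{align*}
The classifier $\sign(f)$ is still a halfspace, so LN changes only which halfspace is found. We call $\gamma=\|a\|_2$ the \textit{gain}. Our results can be summarized as follows.

\begin{theorem}[Simplification of Theorems~\ref{thm:gd}, \ref{thm:gain}, \ref{thm:free} and \ref{thm:bn}]
Suppose that the inputs are bounded and avoid the target hyperplane, the labels have Massart noise at most $\nu$, and the weight decay is small enough.
\begin{enumerate}[leftmargin=*]
\item \textbf{(Implicit bias)} Let $m\ge2$ and fix the gain slightly below $\log\frac{1-\nu}{\nu}$. On a large enough sample, gradient descent converges from almost every initialization. The limit has $|f|\approx\gamma$ on almost all inputs and test error at most $\nu+\delta$.
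\item \textbf{(Unknown noise level)} Let $m\ge d+2$ and train the gain as well. Perturbed SGD visits a classifier with error at most $\nu+\delta$ within $\poly(m,1/\mu,1/\delta)$ iterations, where $\mu$ is the soft margin.
\item \textbf{(Arbitrary halfspaces)} For $m\ge d+2$ and the fixed gain, a natural gradient step and a whitening penalty reduce the number of iterations to $\poly(m,\log(2/\mu),1/\delta)$.
\item \textbf{(Separation)} For each $\nu>0$ there is a distribution with $\mu=d^{-5}$ on which logistic regression with any dot-product kernel, with or without BN, has error at least $1/2-\delta$, unless its regularization is exponentially weak.
\end{enumerate}
\end{theorem}

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We identify the implicit bias of LN in linear models with small weight decay. As with BN, it is a uniform margin, but it needs only separability of the clean labels. On noiseless data we also determine the limiting direction, which is in general not the maximum margin direction.
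\item We show that this bias gives a distribution-free generalization guarantee. Once the margin is uniform, the curvature of the loss in one direction measures the zero-one error. Every stationary point whose error is too large is therefore a strict saddle.
\item We give a fixed smooth objective on which preconditioned SGD properly learns Massart halfspaces in a number of iterations polynomial in the bit complexity, with no margin assumption. We know of no earlier result of this kind. The method uses no cutting planes, outlier removal or boosting.
\end{itemize}

\section{Layer Normalization in Linear Models}\label{sec:linear}
Let $(x,y)\in\RR^d\times\{\pm1\}$ be random with $\|x\|_2\le1$. With $\ell(t)=\log(1+e^{-t})$, define
\begin{align*}
L(W,a)=\EE\,\ell\big(y f(W,a,x)\big),\qquad F(W,a)=L(W,a)+\frac\lambda2\|W\|_F^2,\qquad \err(W,a)=\PP(yf\le0),
\end{align*}
where $\lambda>0$. We write $\widehat F$ for the version of $F$ on $n$ independent examples. RMSNorm with any positive stabilizing constant has the form of $f$ after $W$ and $a$ are rescaled. Centering restricts the hidden layer to a hyperplane, so LN of width $m+1$ is the same model as $f$ with width $m$.

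We use the notation
\begin{align*}
e=\frac a\gamma,\qquad u=W^\top e,\qquad N(x)=\sqrt{1+\|Wx\|_2^2},\qquad z(x)=\frac{Wx}{N(x)},\qquad c(x)=\la e,z(x)\ra .
\end{align*}
Thus $f=\gamma c$ and $|c|<1$. We measure the \textit{margin discrepancy} by
\begin{align*}
U(W,a)=\EE[1-c(x)^2].
\end{align*}
It is small exactly when almost all inputs have nearly the same absolute margin $|f|\approx\gamma$. A point is a \textit{$\tau$-second-order point} of a function if the gradient there has norm at most $\tau$ and the Hessian is at least $-\tau I$. The letter $C$ denotes large enough absolute constants, which may differ between occurrences.

\subsection{The Implicit Bias of Layer Normalization in Linear Models}
\begin{assumption}\label{ass}
There are a unit vector $w^*$ and $\nu\in[0,1/2)$ such that, almost surely, $\la w^*,x\ra\ne0$ and $\PP(y\ne\sign\la w^*,x\ra\mid x)\le\nu$.
\end{assumption}
For quantitative statements we follow \citet{frei} and say that the data have \textit{soft margin} $\mu\in(0,1]$ if $\PP(|\la w^*,x\ra|\le t)\le t/\mu$ for all $t>0$. This holds under a hard margin $\mu$, and also when $|\la w^*,x\ra|$ has density at most $1/\mu$.

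Fix $\delta\in(0,1/10]$ with $\delta\le1/2-\nu$, and put $\nu_\gamma=1/(1+\exp(\gamma))$. A gain is \textit{admissible} if $\gamma\ge\delta/2$ and $\nu_\gamma\ge\nu+\delta/4$. It is \textit{calibrated} if $\nu+\delta/4\le\nu_\gamma\le\nu+\delta/2$. Admissible gains satisfy $\gamma\le\log(4/\delta)\le1/\delta$. Since $\gamma\mapsto\nu_\gamma$ is $\frac14$-Lipschitz, the calibrated gains form an interval of length at least $\delta$ inside $[2\delta,\infty)$, and they are all admissible.

\begin{theorem}\label{thm:gd}
Let Assumption~\ref{ass} hold and let $m\ge2$. There is $\overline\lambda\in(0,1)$, depending only on the distribution and $\delta$, such that the following hold for all $\lambda\le\overline\lambda$ and every fixed $a$ with admissible gain. Under soft margin $\mu$ one can take $\overline\lambda=(\mu\delta)^C$.
\begin{enumerate}[leftmargin=*]
\item Every $\lambda$-second-order point $W$ of $F(\cdot,a)$ satisfies
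\begin{align}\label{eq:main}
U(W,a)\le\delta^4,\qquad \err(W,a)\le\nu_\gamma+\delta/2.
\end{align}
\item Let $n\ge m(\lambda\delta)^{-C}\log(2/p)$ and $0<\eta\le\delta^2/C$. With probability at least $1-p$ over the sample, gradient descent on $\widehat F(\cdot,a)$ with learning rate $\eta$ converges from Lebesgue-almost every $W_0$ to a limit that satisfies \eqref{eq:main}.
\end{enumerate}
\end{theorem}
For a calibrated gain the error is at most $\nu+\delta$. If every label is flipped with probability exactly $\nu$, this is within $\delta$ of the Bayes error.

The first part concerns only derivatives in $W$, so it also applies to the last layer of a deep network. For example, replace $x$ by $(x,\psi(x;\theta))/\sqrt2$, where $\psi$ is any smooth network with $\|\psi\|_2\le1$. These features have soft margin $\mu/\sqrt2$ for every $\theta$. Hence \eqref{eq:main} holds at every $\lambda$-second-order point in $(W,\theta)$.

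Choosing the gain requires knowledge of $\nu$. The next result shows that training can find it. At each iteration we draw a fresh example $(x_t,y_t)$ and a matrix $\Xi_t$ of independent uniform signs. With $\ell_t(W,a)=\ell(y_tf(W,a,x_t))$, the update is
\begin{align}\label{eq:sgd}
W_{t+1}=W_t-\eta\big(\nabla_W\ell_t(W_t,a_t)+\lambda W_t+\Xi_t\big),\qquad a_{t+1}=a_t-\eta^2\nabla_a\ell_t(W_t,a_t).
\end{align}
The two learning rates play the role that the small initialization plays in \citet{cao}: the direction moves faster than the scale.

\begin{theorem}\label{thm:gain}
Let Assumption~\ref{ass} hold with soft margin $\mu$, and let $m\ge d+2$. Suppose that $\|W_0\|_F\le1$, $\|a_0\|_2=\delta$, $\lambda\le(\mu\delta)^C$ and $\eta\le(\lambda p/m)^C$. Put $T=\lceil1/(\delta\lambda^2\eta^2)\rceil$. With probability at least $1-p$, some iterate of \eqref{eq:sgd} with $t<T$ has $\err(W_t,a_t)\le\nu+\delta$.
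\end{theorem}
None of these parameters depends on $\nu$. A validation set of size $O(\delta^{-2}\log(T/p))$ selects an iterate at the cost of another $\delta$ in the error and another $p$ in the failure probability.

Without noise the limit can be identified exactly.

\begin{theorem}\label{thm:clean}
Let $(x,y)$ be uniform on $n$ examples for which the cone $\mathcal K=\{v:y_i\la v,x_i\ra>0\text{ for all }i\}$ is nonempty. Let $m\ge2$ and fix $a$ with $\gamma\ge\log(2n)$. For all small enough $\lambda$ there is $u_\lambda\in\mathcal K$ such that gradient descent with $\eta\le1/(C\gamma^2)$ converges to $W=eu_\lambda^\top$ from almost every initialization. As $\lambda\to0$, we have $y_ic(x_i)=1-O(\sqrt\lambda)$ for all $i$, and
\begin{align*}
\frac{u_\lambda}{\|u_\lambda\|_2}\longrightarrow\mathop{\rm argmin}_{v\in\mathcal K,\ \|v\|_2=1}\ \sum_{i=1}^n\frac1{\la v,x_i\ra^2}.
\end{align*}
\end{theorem}

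\noindent\textbf{Comparison with batch normalization.}
BN divides all examples by the same number. A uniform margin therefore requires a solution of the linear system $y_i\la w,x_i\ra=1$, which generically forces $n\le d$. LN divides each example by its own norm, and separability is enough. The direction in Theorem~\ref{thm:clean} is distance-weighted discrimination \citep{marron} with exponent two. Unlike the maximum margin direction, it depends on every example.

\smallskip
\noindent\textbf{Comparison with algorithms for Massart noise.}
Under a hard margin, \citet{ckst} and \citet{dz} reach error $\nu+\delta$ with $\widetilde O(\mu^{-2}\delta^{-2})$ examples, far fewer than our bounds require. Their updates reweight a leaky ReLU loss by the inverse margin of the current iterate. \citet{dktz} run SGD on a fixed nonconvex loss and approach the Bayes error, but they need a structured distribution such as an isotropic log-concave one. Theorems~\ref{thm:gd} and \ref{thm:gain} use the ordinary loss and no such structure.

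\section{Layer Normalization for Arbitrary Halfspaces}\label{sec:free}
For inputs whose coordinates have $b$ bits, the best margin can be exponentially small, and the bound of Theorem~\ref{thm:gain} is then exponential. We now remove this dependence. Define
\begin{align*}
\oW=\begin{pmatrix}W\\ I_d\end{pmatrix},\qquad Q=\oW^\top\oW=I+W^\top W,\qquad \Psi(x)=\log N(x)-\frac1{4d}\log\det Q,
\end{align*}
and for a fixed $a$ consider the objective
\begin{align*}
\widetilde F(W)=F(W,a)+\alpha\,\EE\big[(1-c(x)^2)\,\Psi(x)\big].
\end{align*}
The function $\Psi$ is a variant of the potential behind the scatter estimator of \citet{tyler} and the transform of \citet{forster}. The factor $1-c^2$ restricts this whitening to inputs that have not yet reached the uniform margin. Let $\widetilde F_t$ be $\widetilde F$ with the expectations replaced by one fresh example. We use the natural, or relative, gradient \citep{cardoso,amari}:
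\begin{align}\label{eq:nat}
W_{t+1}=W_t-\eta\big(\nabla\widetilde F_t(W_t)\oW_t^\top+\Xi_t\big)\oW_t,
\end{align}
where $\Xi_t$ is an $m\times(m+d)$ matrix of independent uniform signs.

\subsection{Learning Without a Margin}
\begin{theorem}\label{thm:free}
Let Assumption~\ref{ass} hold with soft margin $\mu$. Let $m\ge d+2$, $\|W_0\|_F\le1$, and let $a$ have calibrated gain. Choose
\begin{align*}
Z\ge\frac{Cmd\log(2/\mu)}{\delta^2},\qquad \lambda=\exp(-Z),\qquad \alpha=Z^{-3},\qquad \eta\le(p/Z)^C,\qquad T=\lceil\eta^{-2}\rceil.
\end{align*}
If $t$ is uniform on $\{0,\dots,T-1\}$, then with probability at least $1-p$ the iterate of \eqref{eq:nat} satisfies $U(W_t,a)\le Z^{-3}$ and $\err(W_t,a)\le\nu+\delta$.
\end{theorem}
By the usual bound on vertices of a polyhedron, any strictly separable set of $b$-bit inputs has margin $2^{-\poly(d,b)}$. Affine halfspaces are handled by appending a constant coordinate. With $m=d+2$, Theorem~\ref{thm:free} therefore learns every halfspace under every distribution on $b$-bit inputs in $\poly(d,b,1/\delta,1/p)$ iterations. If $\nu$ is unknown, one can try $O(1/\delta)$ gains and validate.

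\smallskip
\noindent\textbf{Comparison with margin-free learners.}
\citet{dgt} build a decision list of halfspaces using outlier removal, and \citet{ckmy} obtain a single halfspace by cutting planes. \citet{dkt,dtk} use Forster transforms to remove the dependence on $b$ from the sample size and the number of arithmetic operations. We do not improve these complexities. Theorem~\ref{thm:free} shows that the same error is reached by local descent on one objective, one example at a time.

\subsection{An Example Where Layer Normalization Outperforms Batch Normalization}
\begin{example}\label{ex}
Fix $\nu\in(0,1/2)$, and let $\kappa=(1-2\nu)\delta/4$ and $\mu=d^{-5}$. Let $t=\pm\mu$ with probabilities $(1-\kappa)(1\pm\delta)/2$, and otherwise let $t$ be uniform on $[-1/4,1/4]$. Given $t$, the input is uniform on $\{x\in\mathbb S^{d-1}:x_1=t\}$. The label is $\sign(t)$, flipped independently with probability $\nu$.
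\end{example}
This distribution has soft margin $d^{-5}$, so Theorems~\ref{thm:gd} and \ref{thm:gain} apply with parameters polynomial in $d$. For comparison, let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous positive semidefinite kernel $k(\la x,x'\ra)$ on the sphere with $k(1)\le1$. This covers linear models and the normalized tangent kernels of fully connected networks. For $g\in\mathcal H$ and $b\in\RR$, consider the predictors without and with BN,
\begin{align*}
h=g+b\qquad\text{and}\qquad h=\gamma\,\frac{g-\EE g}{\sqrt{1+\Var g}}+b .
\end{align*}

\begin{theorem}\label{thm:bn}
In Example~\ref{ex}, let $d\ge d_0(\nu,\delta)$, $\lambda\ge\exp(-d/40)$ and $0<\gamma\le\exp(d/80)$. For every kernel as above and for both predictors, every minimizer over $(g,b)$ of $\EE\,\ell(yh(x))+\frac\lambda2\|g\|_{\mathcal H}^2$ has $\PP(yh(x)\le0)\ge1/2-\delta$.
\end{theorem}
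The failure occurs with infinitely many examples and at any fixed positive noise level. The proof adapts the method that \citet{dls} developed for adversarial label noise.

\section{Overview of the Proof Technique}\label{sec:overview}
Throughout this section Assumption~\ref{ass} holds and the gain is admissible. Let $\sigma$ be the logistic function, and write
\begin{align*}
r(x)=\PP(y=1\mid x)-\sigma(f(W,a,x)),\qquad X=|\la w^*,x\ra|,\qquad R^2=1+\|W\|_F^2 .
\end{align*}
We will often use $|r|\le1$, $N\le R$ and $N^{-2}=1-\|z\|_2^2\le1-c^2$. Derivatives are taken in $W$.

\subsection{The Gradient Points Toward the Target Despite the Noise}
The analysis of \citet{cao} starts from a positive correlation between the negative gradient and a uniform margin solution. We use the same idea with the direction $ew^{*\top}$.

\begin{lemma}\label{lem:der}
Almost surely, $\sign\la w^*,x\ra\cdot r(x)\ge\delta/4$. Moreover, let $v\in\RR^d$, let $b\perp e$ be a unit vector, and put $q=\la v,x\ra/N$ and $\beta=\la b,z\ra$. Then
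\begin{align}
\la\nabla L,ev^\top\ra&=-\gamma\,\EE[r(1-c^2)q],\label{eq:d1}\\
\la\nabla L,W\ra&=-\gamma\,\EE[rcN^{-2}],\label{eq:d2}\\
\nabla^2L[bv^\top,bv^\top]&=\gamma\,\EE\big[\big(rc(1-3\beta^2)+\gamma\sigma'(f)c^2\beta^2\big)q^2\big].\label{eq:d3}
\end{align}
\end{lemma}
LN keeps the model less confident than the data, so the residual always has the sign of the clean label. For $v=w^*$ there is then no cancellation in \eqref{eq:d1}, and stationarity forces a uniform margin.

\begin{lemma}\label{lem:uniform}
With $\overline\lambda$ as in Theorem~\ref{thm:gd}, if $\lambda\le\overline\lambda$ and $\|\nabla F\|_F\le\lambda$, then $U\le\delta^4$ and $\lambda R^2\le\delta^4$.
\end{lemma}

\subsection{Curvature Measures the Classification Error}
A uniform margin alone says nothing about the error, because the model can be confidently wrong. The second channel resolves this. Take $v=u$ in \eqref{eq:d3}, so that $q=c$. When $U$ is small, the curvature is close to $\gamma\EE[rc^3]$, and this quantity controls the error.

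\begin{lemma}\label{lem:err}
For every $W$, $\ \err\le\nu_\gamma-\EE[rc^3]+U/(2\delta)$.
\end{lemma}
The remaining curvature conditions force the gain to grow. Note that $\EE[rc]=-\partial L/\partial\gamma$.

\begin{lemma}\label{lem:gain}
Suppose that the soft margin is $\mu$, $m\ge d+2$ and $\lambda\le(\mu\delta)^C$. Then $\EE[rc]\ge\lambda^2$ at every $\lambda^4$-second-order point of $F(\cdot,a)$.
\end{lemma}
The proof combines the gradient and the Hessian into the vector $\EE[rx/N]$. This is a smooth form of the inverse-margin update of \citet{ckst} and \citet{dz}.

\subsection{Removing the Margin and Bounding the Running Time}
If the margin is tiny, \eqref{eq:d1} can be tiny while $U$ is large. The penalty then supplies a direction of descent or of negative curvature that enlarges $W$ along $w^*$. We measure derivatives through the chart
\begin{align*}
\Phi_W(S)=\widetilde F(W+S\oW),\qquad S\in\RR^{m\times(m+d)}.
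\end{align*}

\begin{lemma}\label{lem:free}
In the setting of Theorem~\ref{thm:free}, suppose that $R\le\exp(Z)$ and that $0$ is a $Z^{-18}$-second-order point of $\Phi_W$. Then $U\le Z^{-3}$ and $\err\le\nu_\gamma+\delta/2$.
\end{lemma}

It remains to reach second-order points. The idea that noise escapes strict saddles in polynomial time is due to \citet{ge}. We prove a version that covers both the moving gain in \eqref{eq:sgd} and the moving chart in \eqref{eq:nat}. In it, all norms are Euclidean or Frobenius.

\begin{lemma}\label{lem:sgd}
At each time $t$, draw a fresh example and an independent uniform $\xi_t\in\{\pm1\}^D$. Let $F_t\in\RR$, $G_t\in\RR^D$, $H_t\in\RR^{D\times D}$ and the linear map $J_t:\RR^D\to\RR^{D\times D}$ be functions of the past. Let $\zeta_t\in\RR^D$ be a function of the past and the fresh example, with mean zero given the past. Put $s_t=-\eta(G_t+\zeta_t+\xi_t)$. Suppose that, up to time $T$ and for some $B\ge2$,
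\begin{gather*}
|F_t|,\ \|G_t\|,\ \|H_t\|,\ \|J_t\|,\ \|\zeta_t+\xi_t\|\le B,\qquad \|H_t-H_t^\top\|\le B\|G_t\|,\\
|F_{t+1}-F_t-\la G_t,s_t\ra|,\ \ \|G_{t+1}-G_t-H_ts_t\|,\ \ \|H_{t+1}-H_t-J_ts_t\|\le B\eta^2.
\end{gather*}
Let $\tau,\epsilon\in(0,1)$. Call $t$ good if $\|G_t\|\le\tau$ and $(H_t+H_t^\top)/2\succeq-\tau I$, and bad otherwise. If $\eta\le(\tau\epsilon/B)^C$ and $T\ge\eta^{-2}$, then the expected number of bad times $t<T$ is at most $\epsilon T$.
\end{lemma}

\section{Conclusion and Future Work}
We showed that LN biases gradient descent toward a uniform margin, and that this bias makes the cross-entropy loss tolerant to Massart noise for every input distribution. With natural gradients and a whitening penalty, the number of iterations is polynomial even when the margin is exponentially small.

Several questions remain open. Our results use weight decay, and our running time bounds use injected noise and have large exponents. For a trained gain we guarantee a good iterate but say nothing about the limit. We also do not know whether the penalty in Theorem~\ref{thm:free} can be dropped, or whether the mechanism extends to more than two classes.

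\appendix
\section{Additional Related Work}
\paragraph{Implicit bias and normalization.}
\citet{lyuli} extended margin maximization to homogeneous networks. \citet{kunin} treated quasi-homogeneous models, including normalized features that are optimized as free variables. \citet{lla} studied sharpness reduction for scale-invariant losses with weight decay, and \citet{gao} studied loss spikes in batch-normalized linear models. \citet{ni} showed that LN adds expressive power to linear networks. In our model LN adds no new classifiers, and its whole effect is on the loss landscape.

\paragraph{Gradient descent with label noise.}
\citet{frei,frei2} analyzed gradient methods for linear models and leaky ReLU networks under adversarial label noise. Under anti-concentration they obtain errors of about the square root of the noise rate. Symmetric losses \citep{ghosh} and clipped logits \citep{wei} have noise tolerance guarantees for global minimizers, which do not show that training finds such a minimizer.

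\section{Proofs for Layer Normalization in Linear Models}
\subsection{Proof of Lemma~\ref{lem:der}}
Since $|f|<\gamma$, the model gives the clean label probability at most $1-\nu_\gamma$. Its true probability is at least $1-\nu$. The difference is $\sign\la w^*,x\ra\cdot r$, which is therefore at least $\nu_\gamma-\nu\ge\delta/4$.

Given $x$, the expected loss has first derivative $-r$ and second derivative $\sigma'(f)$ in $f$. Along $W+tev^\top$, $(1+t)W$ and $W+tbv^\top$, the value of $c$ becomes, respectively,
\begin{align*}
\frac{c+tq}{\sqrt{1+2tcq+t^2q^2}},\qquad \frac{(1+t)cN}{\sqrt{1+(1+t)^2(N^2-1)}},\qquad \frac{c}{\sqrt{1+2t\beta q+t^2q^2}}.
\end{align*}
The first derivatives at $t=0$ are $(1-c^2)q$, $cN^{-2}$ and $-c\beta q$. The last expression has second derivative $c(3\beta^2-1)q^2$. The chain rule gives the three formulas. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}
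Let $\omega(t)=\inf_{s>0}\{\PP(X\le s)+t/s\}$. This function is nondecreasing, and it tends to $0$ as $t\to0$ because $X>0$ almost surely. Under soft margin $\mu$ we have $\omega(t)\le2\sqrt{t/\mu}$. For any random variable $Y\in[0,1]$, splitting on the event $X\le s$ gives
\begin{align}\label{eq:omega}
\EE Y\le\omega(\EE[XY]).
\end{align}
By \eqref{eq:d2}, $\lambda\|W\|_F^2\le\gamma\EE N^{-2}+\lambda\|W\|_F$. Since $\|W\|_F\le R^2/2$,
\begin{align}\label{eq:R}
\lambda R^2\le2\gamma\,\EE N^{-2}+2\lambda\le3/\delta.
\end{align}
Next use \eqref{eq:d1} with $v=w^*$. Lemma~\ref{lem:der} and $\gamma\ge\delta/2$ give
\begin{align}\label{eq:corr}
\frac{\delta^2}8\,\EE\Big[\frac{X(1-c^2)}N\Big]\le\lambda\|W\|_F+\lambda\le2\lambda R.
\end{align}
By \eqref{eq:R}, $\lambda R\le\sqrt{3\lambda/\delta}$. Hence \eqref{eq:corr} gives $\EE[XN^{-3}]\le28\lambda^{1/2}\delta^{-5/2}$. Apply \eqref{eq:omega} to $Y=N^{-3}$, use $\EE N^{-2}\le(\EE N^{-3})^{2/3}$, and substitute in \eqref{eq:R}:
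\begin{align*}
\lambda R^2\le\frac2\delta\,\omega\big(28\lambda^{1/2}\delta^{-5/2}\big)^{2/3}+2\lambda.
\end{align*}
Finally, \eqref{eq:corr}, $N\le R$ and \eqref{eq:omega} with $Y=1-c^2$ give $U\le\omega(16\lambda R^2/\delta^2)$. Both bounds tend to $0$ with $\lambda$. Under soft margin $\mu$ they are at most $\poly(1/(\mu\delta))\,\lambda^{1/12}$. \qed

\subsection{Proof of Lemma~\ref{lem:err}}
Let $h=\sign(c)$, with $\sign(0)=1$. Then $rh=\PP(y=h\mid x)-\sigma(\gamma|c|)$. Since $\sigma(\gamma|c|)\ge1-\nu_\gamma-\gamma(1-c^2)/4$,
\begin{align*}
\PP(y\ne h)\le\nu_\gamma+\gamma U/4-\EE[rh].
\end{align*}
Moreover, $|h-c^3|=1-|c|^3\le\frac32(1-c^2)$, and $\err\le\PP(y\ne h)+\PP(c=0)\le\PP(y\ne h)+U$. The total coefficient of $U$ is $\gamma/4+5/2\le1/(2\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}
\noindent\textbf{The first part.}
Lemma~\ref{lem:uniform} gives $U\le\delta^4$ and $\lambda R^2\le\delta^4$. As $m\ge2$, there is a unit vector $b\perp e$, and $\beta^2\le1-c^2$. By \eqref{eq:d3} with $v=u$,
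\begin{align*}
-\lambda\|u\|_2^2\le\nabla^2F[bu^\top,bu^\top]\le\gamma\EE[rc^3]+\gamma(3+\gamma/4)U+\lambda\|u\|_2^2.
\end{align*}
Thus $-\EE[rc^3]\le U/\delta+4\lambda R^2/\delta\le5\delta^3$. Lemma~\ref{lem:err} gives $\err\le\nu_\gamma+6\delta^3\le\nu_\gamma+\delta/2$.

\smallskip
\noindent\textbf{Convergence of gradient descent.}
The derivatives of $h\mapsto h/\sqrt{1+\|h\|_2^2}$ of each fixed order are bounded in operator norm by absolute constants. So $\widehat F$ has an $O(1+\gamma^2)$-Lipschitz gradient. It is also real analytic and coercive. For our learning rate each step decreases $\widehat F$ by at least $\eta\|\nabla\widehat F\|_F^2/2$, and the iterates are bounded.

We use two known facts. A bounded gradient descent sequence with this decrease on an analytic function converges to a single critical point \citep{absil}. For a $C^2$ function and a learning rate below the inverse Lipschitz constant of its gradient, the initializations that converge to a critical point with a negative Hessian eigenvalue form a null set \citep{lee}. Hence, for almost every $W_0$, the limit is a $0$-second-order point of $\widehat F$. The empirical form of \eqref{eq:d2} shows that it satisfies $\|W\|_F^2\le\gamma/\lambda\le1/(\lambda\delta)$.

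\smallskip
\noindent\textbf{From the sample to the population.}
The first and second derivatives of the loss of one example in a direction $\Delta$ with $\|\Delta\|_F\le1$ have the form $\psi_y(Wx,\Delta x)$. Here $\psi_y$ is bounded and Lipschitz with constant $O(\delta^{-3})$ when its second argument lies in the unit ball. For $K$-Lipschitz $\psi_i$, vector-valued functions $\phi$ and independent signs $\varepsilon$, the contraction inequality of \citet{maurer} states that
\begin{align*}
\EE\sup_\phi\sum_i\varepsilon_i\psi_i(\phi(x_i))\le\sqrt2K\,\EE\sup_\phi\sum_{i,j}\varepsilon_{ij}\phi_j(x_i).
\end{align*}
For $\phi(x)=(Wx,\Delta x)$ with $\|W\|_F^2\le1/(\lambda\delta)$, the last expectation is $O(\sqrt{mn/(\lambda\delta)})$ by Cauchy--Schwarz. By symmetrization and McDiarmid's inequality, with probability at least $1-p$ the gradients and Hessians of $\widehat F$ and $F$ differ on this ball by at most
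$C\delta^{-3}\sqrt{m\log(2/p)/(\lambda\delta n)}\le\lambda$.
The limit is then a $\lambda$-second-order point of $F$, and the first part applies. \qed

\subsection{Proof of Lemma~\ref{lem:gain}}
Put $\tau=\lambda^4$. Since $m\ge d+2$, there is a unit vector $b$ orthogonal to $e$ and to the range of $W$. (A spare direction is used in the same way in low-rank semidefinite programming \citep{burer}.) Then $\beta=0$, and \eqref{eq:d3} gives
\begin{align*}
M:=\gamma\,\EE\big[rc\,xx^\top/N^2\big]+(\lambda+\tau)I\succeq0,\qquad\|M\|_2\le\gamma+2\le2/\delta.
\end{align*}
Let $g=\EE[rx/N]$. Since $\la u,x\ra=cN$, equation \eqref{eq:d1} yields
\begin{align*}
Mu-\gamma g=\lambda u-\gamma\EE[r(1-c^2)x/N]+\tau u=(\nabla F)^\top e+\tau u,
\end{align*}
which has norm at most $2\tau R$. The soft margin gives $\EE X\ge\mu/2$. So Lemma~\ref{lem:der} implies $\gamma\|g\|_2\ge\gamma\la w^*,g\ra\ge\delta^2\mu/(16R)$. By Lemma~\ref{lem:uniform}, $R^2\le1/\lambda$, and therefore $\|Mu\|_2\ge\delta^2\mu/(32R)$. As $M\succeq0$, we have $u^\top Mu\ge\|Mu\|_2^2/\|M\|_2$. Hence
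\begin{align*}
\gamma\,\EE[rc]=\gamma\la u,g\ra\ge u^\top Mu-2\tau R^2\ge\frac{\delta^5\mu^2\lambda}{2048}-2\lambda^3\ge\frac{\lambda^2}\delta.
\end{align*}
The claim follows from $\gamma\le1/\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:gain}}
We have $\|\nabla_a\ell_t\|_2\le1$ and $\|\nabla_W\ell_t\|_F\le\|a_t\|_2$. By induction, for $t\le T$,
\begin{align*}
\|a_t\|_2\le\Gamma:=\frac2{\delta\lambda^2},\qquad\|W_t\|_F\le\frac{\Gamma+\sqrt{md}}\lambda.
\end{align*}
On this convex set, $F$ and its derivatives in $(W,a)$ up to order four are at most $\poly(m/\lambda)$. Let $F_t,G_t,H_t,J_t$ be $F$ and its first three derivatives in $W$ at $(W_t,a_t)$. Since $\|a_{t+1}-a_t\|_2\le\eta^2$, Taylor's formula verifies the hypotheses of Lemma~\ref{lem:sgd} with $B=\poly(m/\lambda)$. Take $\tau=\lambda^4$ and $\epsilon=p\delta^2\lambda^2/64$. By Markov's inequality, with probability at least $1-p/2$ there are at most $\delta/(16\eta^2)$ bad times.

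Let $\gamma_t=\|a_t\|_2$. Let $t_1$ be the first time at which $\gamma_t$ is not admissible, or $T$ if that is earlier. For $t<t_1$,
\begin{align*}
\gamma_{t+1}\ge\la a_t/\gamma_t,a_{t+1}\ra=\gamma_t+\eta^2Y_t,
\end{align*}
where $|Y_t|\le1$ and the conditional mean of $Y_t$ is $\EE[rc]$ at $(W_t,a_t)$. By Lemma~\ref{lem:gain}, this mean is at least $\lambda^2$ at good times. By Kolmogorov's maximal inequality, the martingale part of $\eta^2\sum Y_t$ stays within $\delta/16$, except with probability $256\eta^4T/\delta^2\le p/2$. When both events hold,
\begin{align*}
\gamma_t\ge\delta+\eta^2\lambda^2t-\frac\delta8-\frac\delta{16}\ge\frac{3\delta}4+\eta^2\lambda^2t\qquad\text{for all }t\le t_1.
\end{align*}
The right side exceeds $1/\delta$ at $t=T$. So by time $T$ the gain leaves the admissible interval through its upper end. It starts below the calibrated interval, which has length at least $\delta$, and it moves by at most $\eta^2$ per step. Thus it is calibrated at no fewer than $\delta/\eta^2-1$ times before $t_1$. One of these times is good, and Theorem~\ref{thm:gd} applies to it. \qed

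\subsection{Proof of Theorem~\ref{thm:clean}}
Apply Theorem~\ref{thm:gd} with $\nu=0$ and $\delta=\min\{1/10,\nu_\gamma\}$. For small $\lambda$, every $0$-second-order point has $\err\le\frac32\nu_\gamma<1/n$. Hence $u\in\mathcal K$, and $rc>0$ on every example. For $V=(I-ee^\top)W$, the derivative of $c$ in the direction $V$ is $-c\|Vx\|_2^2/N^2$. Therefore
\begin{align*}
0=\la\nabla F,V\ra=\gamma\,\EE\big[rc\|Vx\|_2^2/N^2\big]+\lambda\|V\|_F^2,
\end{align*}
so $V=0$ and $W=eu^\top$. The function $\psi(t)=\ell(\gamma t/\sqrt{1+t^2})$ is convex for $t>0$, being a decreasing convex function of a concave one. Thus $u\mapsto F(eu^\top,a)$ is strongly convex on $\mathcal K$, and there is at most one $0$-second-order point. As in the proof of Theorem~\ref{thm:gd}, gradient descent converges to such a point from almost every initialization. We call it $eu_\lambda^\top$.

As $t\to\infty$, $\psi(t)=\ell(\gamma)+\gamma\nu_\gamma/(2t^2)+O(t^{-4})$. Hence, uniformly on compact subsets of $\mathcal K$,
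\begin{align*}
\lambda^{-1/2}\big(F(\lambda^{-1/4}ev^\top,a)-\ell(\gamma)\big)\longrightarrow\frac{\gamma\nu_\gamma}{2n}\sum_{i=1}^n\la v,x_i\ra^{-2}+\frac12\|v\|_2^2.
\end{align*}
The limit is strongly convex and diverges at the boundary of $\mathcal K$, so it has a unique minimizer $v^*\in\mathcal K$. All the functions involved are convex, so $\lambda^{1/4}u_\lambda\to v^*$. This gives the bound on the margins. Minimizing the limit along each ray shows that $v^*$ has the stated direction. \qed

\section{Proofs for Arbitrary Halfspaces and the Separation}
\subsection{Proof of Lemma~\ref{lem:free}}
Put $\tau=Z^{-18}$. We use throughout that $Z$ exceeds a large absolute constant. Since $R\le\exp(Z)$, we have $|\Psi|\le Z$. Define
\begin{align*}
\tilde r=\gamma r+2\alpha c\Psi,\qquad\hat r=\tilde r-\alpha c,\qquad\theta=\frac{\alpha U}{2d}>0.
\end{align*}
By Lemma~\ref{lem:der}, $\gamma|r|\ge\delta^2/8\ge1/Z$, while the added terms total at most $3Z^{-2}$. So $\tilde r$ and $\hat r$ both have the sign of $\la w^*,x\ra$, and
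\begin{align*}
|\hat r|\ge1/(2Z),\qquad|\tilde r|\le2|\hat r|,\qquad|\tilde r|+\alpha\le Z.
\end{align*}

\noindent\textbf{Three stationarity conditions.}
Let $v^\top Q^{-1}v\le1$ and $q=\la v,x\ra/N$. Let $b$ be a unit vector orthogonal to $e$ and to the range of $W$. Since $v^\top=(\oW Q^{-1}v)^\top\oW$, both $ev^\top$ and $bv^\top$ have the form $S\oW$ with $\|S\|_F\le1$. Also $W=S\oW$ with $\|S\|_F=\sqrt m\le Z$.

Along $ev^\top$, the derivatives of $\log N$ and $\log\det Q$ are $cq$ and $2u^\top Q^{-1}v$. Along $bv^\top$, the first derivatives of $c$, $\log N$ and $\log\det Q$ vanish, and the second derivatives are $-cq^2$, $q^2$ and $2v^\top Q^{-1}v$. Along $W$, the derivative of $\log N$ is $1-N^{-2}$ and that of $\log\det Q$ is at most $2d$. Together with the derivatives of $c$ from the proof of Lemma~\ref{lem:der}, the hypothesis gives
\begin{align}
\EE[\hat r(1-c^2)q]+\theta\,u^\top Q^{-1}v&\le\lambda\la u,v\ra+\tau,\label{eq:n1}\\
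\theta\,v^\top Q^{-1}v&\le\EE[\tilde rcq^2]+\alpha\EE[(1-c^2)q^2]+\lambda\|v\|_2^2+\tau,\label{eq:n2}\\
\alpha U/2+\lambda\|W\|_F^2&\le Z\,\EE N^{-2}+Z\tau.\label{eq:n3}
\end{align}

Now choose $v=\rho w^*$, where $\rho>0$ makes $v^\top Q^{-1}v=1$, and put $A=u^\top Q^{-1}v$. The vectors $\tilde w=\oW Q^{-1}v$ and $\bar e=(e,0)$ in $\RR^{m+d}$ have unit norm, and $\bar z=\oW x/N$ has norm at most one. We have $q=\la\tilde w,\bar z\ra$, $A=\la\tilde w,\bar e\ra$ and $c=\la\bar e,\bar z\ra$. Consequently
\begin{align}\label{eq:angle}
|q|\le1,\qquad|A|\le1,\qquad|q-Ac|\le\|\bar z-c\bar e\|_2\le\sqrt{1-c^2}.
\end{align}

\noindent\textbf{The case $\rho\ge\exp(Z/4)$.}
By \eqref{eq:angle}, $N\ge\max\{1,\rho X\}$. The soft margin gives
\begin{align*}
\EE N^{-2}\le\int_0^1\PP\Big(X\le\frac1{\rho\sqrt s}\Big)\,\mathrm ds\le\frac2{\mu\rho}\le\tau.
\end{align*}
Then \eqref{eq:n3} gives $U\le4Z^4\tau\le Z^{-3}$.

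\smallskip
\noindent\textbf{The case $\rho<\exp(Z/4)$.}
By \eqref{eq:n3}, $\lambda\|W\|_F^2\le2Z$. As $\lambda=\exp(-Z)$, both $\lambda\|v\|_2^2$ and $\lambda|\la u,v\ra|$ are at most $\tau$. Let $P=\EE[|\hat r|(1-c^2)|q|]$. Since $\hat rq\ge0$, inequality \eqref{eq:n1} gives $P+\theta A\le2\tau$. Hence
\begin{align}\label{eq:PA}
A\le2\tau/\theta,\qquad P\le\theta|A|+2\tau.
\end{align}
Let $t=|A|+\sqrt\tau$, so that $0<A+t\le4\tau/\theta+\sqrt\tau$. By \eqref{eq:angle} and the AM--GM inequality,
\begin{align*}
cq\le Ac^2+|c|\sqrt{1-c^2}\le(A+t)c^2+\frac{1-c^2}{4t}.
\end{align*}
Multiply by $\tilde rq\ge0$, take expectations and use \eqref{eq:PA}:
\begin{align*}
\EE[\tilde rcq^2]\le Z(A+t)+\frac P{2t}\le Z\Big(\frac{4\tau}\theta+\sqrt\tau\Big)+\frac\theta2+\sqrt\tau.
\end{align*}
Also $\alpha\EE[(1-c^2)q^2]\le2Z\alpha P\le(\theta+2\tau)/8$. If $\theta\ge\sqrt\tau$, substituting these bounds in \eqref{eq:n2} gives $3\theta/8\le6Z\sqrt\tau$. So in any event $\theta\le16Z\sqrt\tau$, and $U=2d\theta/\alpha\le32Z^{-4}\le Z^{-3}$.

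\smallskip
\noindent\textbf{The error.}
In both cases $\EE N^{-2}\le U\le Z^{-3}$, so \eqref{eq:n3} gives $\lambda\|W\|_F^2\le2Z^{-2}$. Since $uu^\top\preceq Q$, we may take $v=u$ in \eqref{eq:n2}. This yields
\begin{align*}
-\gamma\,\EE[rc^3]\le2\alpha Z+\alpha+2Z^{-2}+\tau\le5Z^{-2}.
\end{align*}
By Lemma~\ref{lem:err}, $\err\le\nu_\gamma+10/(\delta Z^2)+1/(2\delta Z^3)\le\nu_\gamma+\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}
\noindent\textbf{The iterates are bounded.}
Write \eqref{eq:nat} as $W_{t+1}=W_t(I-\eta\lambda Q_t)-\eta Y_t\oW_t$. Here $Y_t$ is $\Xi_t$ plus the gradient, in the chart, of the loss and the penalty of one example. In the chart, the gradients of $c$, $\log N$ and $(4d)^{-1}\log\det Q$ at $0$ have norm at most one. So $\|Y_t\|_F\le2Z$ whenever $R\le\exp(Z)$.

Let $s_*=\sqrt{4Z/\lambda}$. The map $s\mapsto s(1-\eta\lambda(1+s^2))$, which acts on the singular values of $W_t$, is increasing on $[0,s_*]$. Thus $\|W_t\|_2\le s_*$ implies $R\le\exp(Z)$ and
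\begin{align*}
\|W_{t+1}\|_2\le s_*(1-4\eta Z)+2\eta Z\cdot2s_*=s_*.
\end{align*}
By induction, every iterate has $R\le\exp(Z)$ and $\lambda\|W_t\|_2^2\le4Z$.

\smallskip
\noindent\textbf{The chart is uniformly smooth.}
Let $W$ be an iterate, $\|S\|_F\le1/2$ and $W'=W+S\oW$. Let $\oS$ be the square matrix obtained by appending $d$ zero rows to $S$, so that $\overline{W'}=(I+\oS)\oW$. With $\bar z=\oW x/N$ and $O=\oW Q^{-1/2}$, the quantities at $W'$ satisfy
\begin{align*}
\frac{N'}N=\big\|(N^{-1},z+S\bar z)\big\|_2\in\Big[\frac12,\frac32\Big],\qquad c'=\frac{\la e,z+S\bar z\ra}{N'/N},\qquad\frac{\det Q'}{\det Q}=\det\big(O^\top(I+\oS)^\top(I+\oS)O\big).
\end{align*}
The matrix $O$ has orthonormal columns, so the last matrix has eigenvalues in $[1/4,9/4]$. Together with $|\Psi|\le Z$ and $\lambda\|W\|_2^2\le4Z$, this shows that $\Phi_W$ and its derivatives up to order four are at most $\poly(Z)$ on $\|S\|_F\le1/2$.

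\smallskip
\noindent\textbf{Applying Lemma~\ref{lem:sgd}.}
Let $G(W)=\nabla\Phi_W(0)=\nabla\widetilde F(W)\oW^\top$. Then \eqref{eq:nat} reads $W_{t+1}=W_t+s_t\oW_t$, with $s_t$ as in the lemma and $\zeta_t$ the sampling error. The identity $\Phi_{W'}(S')=\Phi_W(S+S'(I+\oS))$ gives
\begin{align*}
G(W')=\nabla\Phi_W(S)(I+\oS)^\top .
\end{align*}
The derivative of this expression at $S=0$ is the linear map $H(W):S\mapsto\nabla^2\Phi_W(0)[S]+G(W)\oS^\top$. It differs from the symmetric map $\nabla^2\Phi_W(0)$ by at most $\|G(W)\|_F$ in operator norm. By the same identity, $H(W')$ is a polynomial in $S$, $\nabla\Phi_W(S)$ and $\nabla^2\Phi_W(S)$. Let $J(W)$ be its derivative at $S=0$.

Taylor's formula now verifies the hypotheses of Lemma~\ref{lem:sgd} for $\widetilde F,G,H,J$ with $B=\poly(Z)$. Take $\tau=Z^{-18}/2$ and $\epsilon=p$. A uniformly random time is good with probability at least $1-p$. At a good time, $0$ is a $Z^{-18}$-second-order point of $\Phi_{W_t}$, and Lemma~\ref{lem:free} completes the proof. \qed

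\subsection{Proof of Theorem~\ref{thm:bn}}
\noindent\textbf{Reduction to one variable.}
Write the minimizing predictor as $h=\tilde g+\tilde b$. Without BN, $\tilde g=g$. With BN, $\tilde g=\gamma g/\sqrt{1+\Var g}$. This ranges over all $\tilde g\in\mathcal H$ with $\Var\tilde g<\gamma^2$, and
\begin{align*}
\|g\|_{\mathcal H}^2=\frac{\|\tilde g\|_{\mathcal H}^2}{\gamma^2-\Var\tilde g}.
\end{align*}
Average $\tilde g$ over the rotations that fix the first coordinate. By Jensen's inequality this increases neither the loss nor the variance. It strictly decreases the norm unless $\tilde g$ is invariant. So $h$ depends only on $t=x_1$. Comparison with the zero predictor shows that the objective is at most $\log2$. Hence $\|\tilde g\|_{\mathcal H}\le\sqrt2\exp(d/40)$.

\smallskip
\noindent\textbf{Approximation by a polynomial.}
We use standard facts on spherical harmonics \citep{atkinson}. Let $P_j$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$ with $P_j(1)=1$. Then $k=\sum_jk_jP_j$ with $k_j\ge0$ and $\sum_jk_j\le1$, and $\mathcal H$ is the orthogonal sum of the spaces with kernels $k_jP_j$. The invariant function $\tilde g$ therefore equals $\sum_jg_jP_j(t)$, and Cauchy--Schwarz gives $\sum_j|g_j|\le\|\tilde g\|_{\mathcal H}$. Laplace's formula states that
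\begin{align*}
P_j(t)=\EE\big(t+\mathrm i\sqrt{1-t^2}\,\vartheta_1\big)^j,\qquad\vartheta\text{ uniform on }\mathbb S^{d-2}.
\end{align*}
The base has modulus at most one, and at most $1/2$ when $|t|,|\vartheta_1|\le1/4$. Also $\PP(|\vartheta_1|>1/4)\le2\exp(-(d-1)/32)$. So there is a polynomial $\pi$ of degree at most $d$ such that, on $I=[-1/4,1/4]$,
\begin{align*}
|h-\pi|\le\zeta:=\sqrt2\exp(d/40)\big(2^{-d}+2\exp(-(d-1)/32)\big),
\end{align*}
and $\zeta\to0$ as $d\to\infty$.

\smallskip
\noindent\textbf{Noise makes the predictor flat.}
Given $x$, the expected loss is at least $\nu|h(x)|$. So the average of $|\pi|$ on $I$ is at most $1/(\kappa\nu)+\zeta$. Markov's inequality for polynomials gives $\max_I|\pi'|\le4d^2\max_I|\pi|$. Thus $|\pi|$ is at least half of its maximum on an interval of length $1/(8d^2)$, and $\max_I|\pi|$ is at most $8d^2$ times the average. It follows that
\begin{align*}
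|h(\mu)-h(-\mu)|\le2\zeta+64\mu d^4\Big(\frac1{\kappa\nu}+\zeta\Big)\le\kappa\qquad\text{for }d\ge d_0(\nu,\delta).
\end{align*}
Optimality of the intercept gives $\EE\tanh(h/2)=\EE y=4\kappa(1-\kappa)\ge3\kappa$. If one of $h(\pm\mu)$ were nonpositive, both would be at most $\kappa$, and $\EE\tanh(h/2)$ would be at most $\kappa/2+\kappa$. So both values are positive, and the error is at least
\begin{align*}
(1-\kappa)\Big(\frac{1+\delta}2\,\nu+\frac{1-\delta}2\,(1-\nu)\Big)\ge\frac12-\delta.
\end{align*}
This proves the theorem. \qed

\section{Proofs of Technical Lemmas}
\subsection{Proof of Lemma~\ref{lem:sgd}}
Write $\EE_t$ for the expectation given the past at time $t$. Then $\EE_tF_{t+1}\le F_t-\eta\|G_t\|^2+B\eta^2$. Summing and using $T\ge\eta^{-2}$ gives
\begin{align}\label{eq:energy}
\sum_{t<T}\EE\|G_t\|^2\le3B\eta T.
\end{align}
Let $\Lambda=(B/(\tau\epsilon))^{C_0}$, where $C_0$ is a large constant and the constant in the bound on $\eta$ is large relative to $C_0$. Put $K_0=\lceil2\log\Lambda/(\eta\tau)\rceil$ and $T_0=\eta K_0$. Then $1\le T_0\le3\log\Lambda/\tau$ and $\eta\Lambda\le\tau^2$. We claim that
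\begin{align}\label{eq:claim}
\text{if $t\le T-K_0$ is bad and $\|G_t\|^2\le\eta\Lambda$, then}\quad\EE_t\sum_{k<K_0}\|G_{t+k}\|^2\ge\Lambda.
\end{align}
This implies the lemma. By \eqref{eq:energy}, the expected number of times with $\|G_t\|^2>\eta\Lambda$ is at most $3BT/\Lambda$. Summing \eqref{eq:claim} over $t$ bounds the expected number of times covered by the claim by $3BT_0T/\Lambda$. At most $K_0\le\eta T_0T$ times remain. The total is at most $\epsilon T$.

To prove the claim, condition on the past, shift time so that $t=0$, and suppose that the conclusion fails. Since $\|G_0\|\le\tau$, the matrix $H=(H_0+H_0^\top)/2$ has a unit eigenvector $v$ with eigenvalue $-\kappa$, where $\tau<\kappa\le B$. Let $\rho=1+\eta\kappa$, and let $K$ be the least integer with $\rho^K\ge\Lambda$. Then $K\le K_0$ and $\rho^K\le2\Lambda$.

\smallskip
\noindent\textbf{The process moves little.}
For $k\le K$, each of $G_k-G_0$ and $H_k-H_0$ is a sum of three terms: a drift of norm at most $B\eta\sum_{j<k}\|G_j\|$, a martingale with increments at most $B^2\eta$, and a remainder of norm at most $B\eta T_0$. So each has $L^2$ norm at most
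\begin{align*}
B\sqrt{\eta T_0\Lambda}+B^2\sqrt{\eta T_0}+B\eta T_0\le\Delta:=3B\sqrt{\eta T_0\Lambda}.
\end{align*}
Since $\|H_0-H\|\le B\sqrt{\eta\Lambda}$, the matrix $E_k=H_k-H$ has $L^2$ norm at most $2\Delta$.

\smallskip
\noindent\textbf{The perturbation is amplified.}
The sequence $y_k=\la v,G_k\ra$ satisfies
\begin{align*}
y_{k+1}=\rho y_k+\eta\kappa\la v,\zeta_k+\xi_k\ra+v^\top E_ks_k+\varrho_k,\qquad|\varrho_k|\le B\eta^2.
\end{align*}
Hence $y_K-y_0=Y+\mathcal R$, where
\begin{align*}
Y=(\rho^K-1)y_0+\eta\kappa\sum_{k<K}\rho^{K-1-k}\la v,\zeta_k+\xi_k\ra,\qquad\mathcal R=\sum_{k<K}\rho^{K-1-k}\big(v^\top E_ks_k+\varrho_k\big).
\end{align*}
In $\mathcal R$, split $s_k$ into $-\eta G_k$ and a martingale difference. By Cauchy--Schwarz for the first part and orthogonality for the second, each contributes at most $4\Lambda\Delta\sqrt{\eta T_0\Lambda}$ in $L^1$. Thus $\EE|\mathcal R|\le26B\Lambda^2T_0\eta$.

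Each $\zeta_k$ has mean zero given the whole sequence $(\xi_j)$, because the example at time $k$ is independent of that sequence and of the past. Jensen's inequality therefore lets us drop the $\zeta_k$ in a lower bound for $\EE|Y|$. The symmetry of the signs lets us drop the constant term. Khintchine's inequality then gives
\begin{align*}
\EE|Y|\ge\frac{\eta\kappa}{\sqrt3}\Big(\frac{\rho^{2K}-1}{\rho^2-1}\Big)^{1/2}\ge\frac\Lambda4\sqrt{\eta\tau}.
\end{align*}
On the other hand, $\EE|Y|\le\Delta+\EE|\mathcal R|$. Dividing by $\Lambda\sqrt\eta$, we obtain
\begin{align*}
\frac{\sqrt\tau}4\le3B\sqrt{T_0/\Lambda}+26B\Lambda T_0\sqrt\eta .
\end{align*}
By the choice of $\Lambda$ and then of $\eta$, each term on the right is less than $\sqrt\tau/8$. This contradiction proves \eqref{eq:claim}. \qed

\end{document}
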